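\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bvec}{bvec}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Steady-State MSD of\\ Asynchronous Diffusion with Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
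Rizk, Yuan and Sayed stated a formula for the mean-square deviation (MSD) of diffusion learning with random participation and local updates. We derive the MSD from a single second-moment estimate: every agent stays within $O(\mu)$ of one linear autoregression, where $\mu$ is the step-size. The proof needs no prior stability theorem, no fourth moment of the iterates and no eigendecomposition of the combination matrix. The formula as printed is false, since it has one noise summand too many and omits a term caused by heterogeneous risks. We prove the corrected formula, with the stated remainder, for federated learning and for general left-stochastic networks. Two scalar examples show that both corrections are necessary.
\end{abstract}

\section{Introduction and Related Material}

In diffusion learning, agents alternate stochastic gradient steps on their own data with averaging over their neighbours \cite{sayed,chen}. With a constant step-size $\mu$ the iterates keep fluctuating about a limit point, and the MSD measures the size of these fluctuations. Zhao and Sayed \cite{zhao} computed it for random step-sizes and combination weights that are independent of each other. Federated learning \cite{mcmahan} violates this independence and adds local updates. For that setting, Rizk, Yuan and Sayed state an MSD formula in \cite[Theorem~3]{rizk}, with the proof omitted. Their extended paper \cite{rizk2} gives a stability and MSD analysis for symmetric combination matrices.

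The established method \cite{sayed}, which \cite{rizk} follows, has four stages. It proves mean-square stability, proves fourth-order stability of the nonlinear network recursion, bounds the distance to a linear long-term model, and analyses the Kronecker matrices of that model. A second method constructs the invariant law of the iterates and expands its moments \cite{dieuleveut}. It has been applied to FedAvg \cite{mangold} and to fixed symmetric networks \cite{versini}.

Here one estimate, Theorem~\ref{th:track}, does the work of all four stages. We run the network with its gradients frozen at the limit point. The centroid of this frozen network is a martingale, even when the weights and step-sizes are dependent and the risks differ. Its increments drive an autoregression that all agents track. Applied to the algorithm, the estimate gives stability. Applied to the linearized algorithm, which has the same autoregression, it gives the approximation error. Applied without noise, it gives stability of the Kronecker matrix.

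Several ingredients are borrowed. Comparison with a linear recursion is classical \cite{pflug}; a recent decentralized instance is \cite{li}. Evaluating the Taylor remainder at the linear iterate, which is what spares us fourth-order stability, is known for a single agent; see, e.g., \cite[Sec.~3]{seo}. The split into centroid and disagreement follows \cite{chen}. Lemma~\ref{lem:agree} combines the usual diameter contraction \cite{hajnal} with a norm summed along trajectories (compare \cite{alghunaim}). Inequality \eqref{eq:smooth} is a weak form of the smoothness of $L^4$ \cite{pinelis}, and \eqref{eq:lowrank} is a version of the low-rank approximation in \cite{sayed}. We prove each of these in the form we use.

Section~2 sets up the model, proves the estimate and deduces the MSD (Theorem~\ref{th:msd}). Corollary~\ref{cor:fed} then identifies how the formula of \cite{rizk} must be changed, and Section~3 gives counterexamples to its printed form. These corrections concern \cite{rizk} only. We make no claim about the final expression in \cite{rizk2}, and claim no priority over it for them.

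\section{Asynchronous Network}

\subsection{Problem Setup}

There are $K$ agents with risks $J_k$ on $\mathbb{R}^M$. Round $i\ge1$ consists of the steps $n=(i-1)T+t$, $1\le t\le T$. From a deterministic $w_0$, the stacked iterates $w_n=\col\{w_{k,n}\}$ follow the adapt-then-combine recursion
\begin{equation}\label{eq:alg}
w_n=\A_n^\top\Big(w_{n-1}-\mu\Theta_n\big(g(w_{n-1})+s_n\big)\Big),\qquad g(x)\eqdef\col\{\nabla J_k(x_k)\}.
\end{equation}
Here $s_n$ is the gradient noise, and $\Theta_n=\diag\{\theta_{k,n}I_M\}$ with $\theta_{k,n}\in\{0,1\}$ records participation. Further, $\A_n=A_n\otimes I_M$, with $A_n=I$ for $t\ne T$. The \emph{draw} of round $i$ consists of $A_{iT}$ and all the $\theta_{k,n}$ of that round. These may depend on each other in any way.

\begin{assumption}[\textbf{Combination matrices}]\label{as:net}
The draws have a common law, and each is independent of all earlier rounds. The matrix $A_{iT}$ is nonnegative and its columns sum to one. For some $r$, the product $A_TA_{2T}\cdots A_{rT}$ has a strictly positive row with positive probability. \qed
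\end{assumption}

Let $p$ be a probability vector with $(\E A_T)p=p$, and let $\tau_k=\sum_{t=1}^T\theta_{k,t}$. Define
\begin{equation}\label{eq:wo}
\pi_k\eqdef\E\big[(A_Tp)_k\,\tau_k\big],\qquad J\eqdef\sum_k\pi_kJ_k,\qquad w^o\eqdef\argmin J,
\end{equation}
where we suppose that the $\pi_k$ are not all zero. \emph{We translate coordinates so that $w^o=0$}, and $w_n$ is then the error. By MSD we mean any limit point of $\E\|w_n\|^2/K$ as $n\to\infty$.

\begin{assumption}[\textbf{Risk functions}]\label{as:risk}
Each $J_k$ is twice differentiable, with $\nu I\preceq\nabla^2J_k\preceq\delta I$ and $\nu>0$. For small $w$, $\|\nabla^2J_k(w)-\nabla^2J_k(0)\|\le\kappa\|w\|$. \qed
\end{assumption}

\begin{assumption}[\textbf{Noise process}]\label{as:noise}
Let $\mathcal F_{n-1}$ be generated by all steps before $n$ and by the draw of the round containing $n$. Then
\[
\E[s_n\mid\mathcal F_{n-1}]=0,\qquad \E[\|s_n\|^4\mid\mathcal F_{n-1}]\le\beta_s^4\|w_{n-1}\|^4+\sigma_s^4 .
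\]
Moreover, there are $\alpha_s>0$ and deterministic matrices $\Rc_n\to\Rc=\diag\{R_k\}$ such that
\[
\big\|\E[s_ns_n^\top\mid\mathcal F_{n-1}]-\Rc_n\big\|\le\kappa_s\|w_{n-1}\|^{\alpha_s}
\]
whenever $\|w_{n-1}\|\le1$. \qed
\end{assumption}

These are the conditions of \cite{rizk}, with the conditioning and the connectivity made explicit. For independently sampled gradients of the losses in \cite{rizk}, the noise is $2\delta$-Lipschitz in the iterate and takes finitely many values at $w^o$, so Assumption~\ref{as:noise} holds with $\alpha_s=1$.

In the neighbour-sampling model of \cite{rizk}, the columns of $A_{iT}$ are independent. We read its use of the Perron vector as requiring $(\E A_T)^r>0$ entrywise for some $r$. Choose a tree of $r$-step paths from agent~1 to all agents. It uses at most one entry per column in each round, so all its entries are positive with positive probability. Thus Assumption~\ref{as:net} holds.

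\medskip\noindent{\bf Federated learning}.
This is the setting for which \cite[Theorem~3]{rizk} is stated. Agents participate independently, with probabilities $q_k>0$. We allow them to decide once per round or afresh at every step, so that $\Var\tau_k$ is $T^2q_k(1-q_k)$ or $Tq_k(1-q_k)$, respectively. The agents active at step $iT$ average their iterates, and the others keep theirs. Hence $A_{iT}$ is an orthogonal projection that fixes $\one$, and it equals $\one\one^\top/K$ with positive probability. Assumption~\ref{as:net} holds with $r=1$, and
\[
p=\one/K,\qquad \pi_k=Tq_k/K .
\]
So $w^o$ is the point $\argmin\sum_kp_kq_kJ_k$ of \cite{rizk}. For general networks the weights \eqref{eq:wo} can differ from $Tp_kq_k$, and Theorem~\ref{th:track} shows that \eqref{eq:wo} gives the right limit point.

\medskip\noindent{\bf Notation}.
Put $b_k=\nabla J_k(0)$, $b=\col\{b_k\}$, $H_k=\nabla^2J_k(0)$, $\Hc=\diag\{H_k\}$, $H=\sum_k\pi_kH_k$ and $\lambda=\nu\sum_k\pi_k$. Then $J$ is $\lambda$-strongly convex, and
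\begin{equation}\label{eq:taylor}
\sum_k\pi_kb_k=0,\qquad \|\nabla J(y)-Hy\|\le C\|y\|^2\quad\text{for all }y .
\end{equation}
The inequality follows from the Lipschitz condition for small $y$, and from the bounded Hessian otherwise. Throughout, $\mu\le1$ is sufficiently small, and $C$ denotes constants that do not depend on $\mu$, on time or on $w_0$. We write $\|X\|_a=(\E\|X\|^a)^{1/a}$, and $\E_i$ for the expectation given the rounds before $i$. The centroid of $x=\col\{x_k\}$ is $\bar x=\sum_kp_kx_k$, and its diameter is $D(x)=\max_{k,\ell}\|x_k-x_\ell\|$.

\subsection{Stability Analysis}

We first record the effect of one combination step.

\begin{lemma}[\textbf{Network agreement}]\label{lem:agree}
There are $\rho\in(0,1)$ and a seminorm $N$, with $D\le N\le CD$, such that for $x$ determined by the rounds before $i$ and for any random $u$,
\begin{equation}\label{eq:agree}
\big\|N\big(\A_{iT}^\top(x+u)\big)\big\|_a\le\rho\|N(x)\|_a+C\|u\|_a,\qquad a=2,4 .
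\end{equation}
Moreover, the shift $\overline{\A_{iT}^\top x}-\bar x$ has $\E_i$-mean zero and norm at most $N(x)$.
\end{lemma}

\begin{proof}
For fixed $x$, let $D_j(x)=\E\,D(\A_{jT}^\top\cdots\A_T^\top x)^4$. Averaging does not increase the diameter. If all agents give weight at least $c$ to one common agent, the diameter is multiplied by at most $1-c$. Assumption~\ref{as:net} therefore gives $D_r\le(1-\epsilon)D_0$ for some $\epsilon\in(0,1)$. Put $N^4=D_0+\dots+D_{r-1}$. By Minkowski's inequality $N$ is a seminorm. Also $D_0\le N^4\le rD_0$, and
\[
\E\,N(\A_{iT}^\top x)^4=N(x)^4-D_0(x)+D_r(x)\le(1-\epsilon/r)N(x)^4 .
\]
Conditioning, Jensen's inequality and the triangle inequality give \eqref{eq:agree} with $\rho^4=1-\epsilon/r$. Finally, $\overline{\A_{iT}^\top x}=\sum_k(A_{iT}p)_kx_k$ has conditional mean $\bar x$, and both points lie in the convex hull of the $x_k$.
\end{proof}

Next we truncate the noise, setting $s_n^o=s_n$ if $\|w_{n-1}\|\le1$ and $s_n^o=0$ otherwise. Assumption~\ref{as:noise} gives
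\begin{equation}\label{eq:noise}
\E[s_n\mid\mathcal F_{n-1}]=\E[s^o_n\mid\mathcal F_{n-1}]=0,\qquad \|s_n^o\|_4\le C,\qquad \|s_n-s_n^o\|_2\le C\|w_{n-1}\|_2 .
\end{equation}
The rest of this subsection uses only \eqref{eq:noise}, so it applies to any adapted pair $(s_n,s_n^o)$ with these properties. With sums over the steps of round $i$, let
\[
v_i=\sum_n\Theta_n(b+s_n^o),\qquad u_i=\sum_n\Theta_n\big(g(w_{n-1})-b+s_n-s_n^o\big).
\]
One round of \eqref{eq:alg} then reads $w_{iT}=\A_{iT}^\top(w_{(i-1)T}-\mu v_i-\mu u_i)$. Starting from zero, define the \emph{frozen network} $f_i$ and the \emph{reference process} $y_i\in\mathbb{R}^M$ by
\begin{equation}\label{eq:ref}
f_i=\A_{iT}^\top(f_{i-1}-v_i),\qquad \zeta_i=\bar f_i-\bar f_{i-1},\qquad y_i=(I-\mu H)y_{i-1}+\mu\zeta_i .
\end{equation}

\begin{lemma}[\textbf{Reference process}]\label{lem:ref}
We have $\|N(f_i)\|_4\le C$, $\E_i\zeta_i=0$ and $\|y_i\|_4\le C\sqrt\mu$.
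\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:agree} and $\|v_i\|_4\le C$. The increment $\zeta_i$ is the shift of $f_{i-1}$ minus $\sum_k(A_{iT}p)_kv_{k,i}$. Hence $\|\zeta_i\|_4\le C$ and $\E_i\zeta_i=-\sum_k\pi_kb_k=0$. If $\E[Y\mid X]=0$, $a=\|X\|_4$ and $c=\|Y\|_4$, then expanding and using H\"older's inequality gives
\begin{equation}\label{eq:smooth}
\E\|X+Y\|^4\le a^4+6a^2c^2+4ac^3+c^4\le(a^2+4c^2)^2 .
\end{equation}
Thus $\|y_i\|_4^2\le(1-\lambda\mu)\|y_{i-1}\|_4^2+C\mu^2$, and the last bound follows.
\end{proof}

\begin{theorem}[\textbf{Mean-square tracking}]\label{th:track}
Under Assumptions~\ref{as:net} and~\ref{as:risk} and \eqref{eq:noise}, for every agent $k$ and $iT\le n<(i+1)T$,
\begin{equation}\label{eq:track}
\E\|w_{k,n}-y_i\|^2\le C(1-\lambda\mu/2)^i\|w_0\|^2+C\mu^2 .
\end{equation}
In particular, $\limsup_n\E\|w_n\|^2\le C\mu$.
\end{theorem}

\begin{proof}
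We follow a centroid error and a disagreement error:
\[
\Delta_i=\bar w_{iT}-y_i,\quad e_i=\|\Delta_i\|_2,\qquad\quad h_i=w_{iT}-\mu f_i,\quad d_i=\|N(h_i)\|_2 .
\]
Fix a round $i$. Abbreviate $x=w_{(i-1)T}$, $y=y_{i-1}$, $e=e_{i-1}$, $d=d_{i-1}$ and $\eta=e+d+\sqrt\mu$. Lemma~\ref{lem:ref} gives $\|x_k-\bar x\|_2\le d+C\mu$, and hence $\|x\|_2\le C\eta$. A local step moves the iterate by at most $C\mu(1+\|w_{n-1}\|_2)$ in $L^2$. By induction over the $T$ steps $n$ of the round,
\begin{equation}\label{eq:local}
\|w_{k,n-1}-\bar x\|_2\le d+C\mu(1+\eta),\qquad \|w_{n-1}\|_2\le C\eta,\qquad\text{and so}\quad\|u_i\|_2\le C\eta .
\end{equation}

\emph{Disagreement.} The term $v_i$ cancels in $h_i=\A_{iT}^\top(h_{i-1}-\mu u_i)$. By \eqref{eq:agree}, $d_i\le\rho d+C\mu\eta$. Convexity of the square then gives
\begin{equation}\label{eq:d}
d_i^2\le\rho d^2+C\mu^2\eta^2 .
\end{equation}

\emph{Centroid.} The term $\zeta_i$ cancels in $\Delta_i-\Delta_{i-1}=\bar h_i-\bar h_{i-1}+\mu Hy$. The bound on the shift in Lemma~\ref{lem:agree} therefore yields
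\[
\|\Delta_i-\Delta_{i-1}\|_2\le d+C\mu\eta .
\]
We compute the conditional mean of this increment from \eqref{eq:alg} and \eqref{eq:ref}. The shift of $x$, the noise and $\zeta_i$ are centred, so
\begin{align*}
\E_i[\Delta_i-\Delta_{i-1}]&=\mu Hy-\mu\sum_{k,n}\E_i\big[(A_{iT}p)_k\,\theta_{k,n}\nabla J_k(w_{k,n-1})\big]\\
&=-\mu\big(\nabla J(\bar x)-\nabla J(y)\big)+\mu\phi .
\end{align*}
Here $\phi$ is the error made by replacing $w_{k,n-1}$ with $\bar x$ and $Hy$ with $\nabla J(y)$. The first replacement is controlled by \eqref{eq:local}. By \eqref{eq:taylor}, the second costs at most $C\|y\|_4^2\le C\mu$ in $L^2$. Hence $\|\phi\|_2\le C(d+\mu+\mu\eta)$. Since $\Delta_{i-1}=\bar x-y$, expanding the square and using strong convexity gives
\begin{align}
e_i^2&\le(1-2\lambda\mu)e^2+C\mu e(d+\mu+\mu\eta)+(d+C\mu\eta)^2\notag\\
&\le(1-\lambda\mu)e^2+3d^2+C\mu^2\eta^2 .\label{eq:e}
\end{align}
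The last line uses $C\mu ed\le d^2+C'\mu^2e^2$, $\;C\mu^2e\le\lambda\mu e^2+C'\mu^3$ and $e,\sqrt\mu\le\eta$.

\emph{Sum.} Let $V_i=e_i^2+\frac{6}{1-\rho}d_i^2$, so that $\eta^2\le3(V_{i-1}+\mu)$. For small $\mu$, \eqref{eq:d} and \eqref{eq:e} give
\[
V_i\le\max\Big\{1-\lambda\mu,\frac{1+\rho}2\Big\}V_{i-1}+C\mu^2(V_{i-1}+\mu)\le(1-\lambda\mu/2)V_{i-1}+C\mu^3 .
\]
As $V_0\le C\|w_0\|^2$, the right side of \eqref{eq:track} bounds $V_i$. By \eqref{eq:local} for round $i+1$, the left side is at most $C(V_i+\mu^2)$.
\end{proof}

\subsection{Performance Analysis}

Write $X^{\otimes2}=X\otimes_bX$ for the block Kronecker square and $\bvec$ for block vectorization. These are the usual Kronecker product and vectorization with the coordinates reordered. Thus $(XY)^{\otimes2}=X^{\otimes2}Y^{\otimes2}$, $\bvec(XYX^\top)=X^{\otimes2}\bvec(Y)$ and $\Tr Y=\bvec(Y)^\top\bvec(I)$. One linearized round is described by
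\[
B_t\eqdef\A_T^\top(I-\mu\Theta_T\Hc)\cdots(I-\mu\Theta_{t+1}\Hc),\qquad B\eqdef B_0,\qquad L_t\eqdef\mu B_t\Theta_t ,
\]
where $B_T=\A_T^\top$. With sums over $1\le t\le T$, define
\[
\G\eqdef\E B^{\otimes2},\qquad \Cc\eqdef\sum_t\E L_t^{\otimes2},\qquad
m\eqdef-(I-\E B)^{-1}\sum_t\E L_tb,\qquad \xi\eqdef(B-I)m-\sum_tL_tb .
\]
The vector $\xi$ has mean zero. It vanishes if the agents share a minimizer, and also if the draw is deterministic, as in FedSGD.

\begin{theorem}[\textbf{Steady-state MSD}]\label{th:msd}
Let Assumptions~\ref{as:net}--\ref{as:noise} hold, and let $\alpha_0=\frac12\min\{1,\alpha_s\}$. For small $\mu$, the matrices $I-\E B$ and $I-\G$ are invertible, and
\begin{equation}\label{eq:msd}
\mathrm{MSD}=\frac1Kz^\top\bvec(I)+O(\mu^{1+\alpha_0}),\qquad
z\eqdef(I-\G)^{-1}\Big(\Cc\bvec(\Rc)+\bvec(\E\xi\xi^\top)\Big).
\end{equation}
\end{theorem}

\begin{proof}
First apply Theorem~\ref{th:track} to the risks $\frac12w^\top H_kw$ with no noise. Then $y_i=0$ and $w_{iT}=\Phi_iw_0$, where $\Phi_i$ is a product of $i$ independent copies of $B$. Scaling $w_0$ to infinity in \eqref{eq:track} gives $\E\|\Phi_i\|^2\le C(1-\lambda\mu/2)^i$. Since $(\E B)^i=\E\Phi_i$ and $\G^i=\E\Phi_i^{\otimes2}$, both inverses exist and
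\begin{equation}\label{eq:sum}
\sum_{i\ge0}\|\G^i\|\le C/\mu .
\end{equation}

Now return to the original process. Let $w'_n$ follow \eqref{eq:alg} with the same draws, the risks $b_k^\top w+\frac12w^\top H_kw$, the noise $s_n^o$, and $w_0'=m$. The pair $(s_n^o,s_n^o)$ satisfies \eqref{eq:noise}, and $w^o$, $b$ and $H$ are unchanged. So $w_n$ and $w'_n$ have the \emph{same} reference process. By Theorem~\ref{th:track}, for large $n$ and $i=\lfloor n/T\rfloor$, the vectors $w_n$ and $w'_{iT}$ are $O(\mu)$ apart in $L^2$ and have norms $O(\sqrt\mu)$. Hence
\begin{equation}\label{eq:close}
\limsup_n\big|\E\|w_n\|^2-\E\|w'_{iT}\|^2\big|\le C\mu^{3/2}.
\end{equation}

It remains to compute $\E\|w'_{iT}\|^2$. With $B$, $L_t$ and $\xi$ formed from the draw of round $i$,
\begin{equation}\label{eq:lin}
w'_{iT}-m=B(w'_{(i-1)T}-m)+\xi-\sum_tL_ts^o_{(i-1)T+t}.
\end{equation}
By induction $\E w'_{iT}=m$. Since $\E y_i=0$, letting $i\to\infty$ in \eqref{eq:track} shows that $\|m\|\le C\mu$. The $T+2$ terms on the right of \eqref{eq:lin} are uncorrelated. Indeed, $w'_{(i-1)T}-m$ is centred and independent of the draw, and each $s_n^o$ is centred given $\mathcal F_{n-1}$. Treating the cases $\|w_{n-1}\|\le1$ and $\|w_{n-1}\|>1$ separately, Assumption~\ref{as:noise} and Theorem~\ref{th:track} give
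\begin{equation}\label{eq:cov}
\limsup_n\E\big\|\E[s_n^os_n^{o\top}\mid\mathcal F_{n-1}]-\Rc\big\|\le C\limsup_n\E\|w_{n-1}\|^{2\alpha_0}\le C\mu^{\alpha_0}.
\end{equation}
As $\|L_t\|\le C\mu$, the vectors $z_i=\bvec(\operatorname{Cov}w'_{iT})$ therefore satisfy
\[
z_i-z=\G(z_{i-1}-z)+\varepsilon_i,\qquad\limsup_i\|\varepsilon_i\|\le C\mu^{2+\alpha_0}.
\]
By \eqref{eq:sum}, $\limsup_i\|z_i-z\|\le C\mu^{1+\alpha_0}$. Finally, $\E\|w'_{iT}\|^2=z_i^\top\bvec(I)+\|m\|^2$, and \eqref{eq:close} completes the proof.
\end{proof}

The MSD formula is now proved, and we turn to its relation with the printed one. For $1\le t\le T$, put
\[
\G_t=\E\big(\A_t^\top(I-\mu\Theta_t\Hc)\big)^{\otimes2},\qquad \Cc_t=\mu^2\,\E(\A_t^\top\Theta_t)^{\otimes2}.
\]
In the federated setting these are the matrices of \cite{rizk}, and they take the same value for all $t<T$. As there, a free index $t$ denotes that value. When participation is decided afresh at every step, the expectations in Theorem~\ref{th:msd} factor as $\G=\G_T\G_t^{T-1}$ and $\Cc=\Cc_T+\G_T\sum_{j=1}^{T-1}\G_t^{j-1}\Cc_t$. In place of $z$, \cite[Theorem~3]{rizk} has
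\begin{equation}\label{eq:printed}
z^{\rm pr}=(I-F^\top)^{-1}\Big(\Cc_T+\underline{F^\top\Cc_T}+\G_T^\top\sum_{j=1}^{T-1}(\G_t^{j-1})^\top\Cc_t\Big)\bvec(\Rc),\qquad F\eqdef\G_T\G_t^{T-1}.
\end{equation}
Let $z^\circ$ be this expression with the underlined summand deleted.

\begin{corollary}[\textbf{Federated MSD}]\label{cor:fed}
In the federated setting, under Assumptions~\ref{as:risk} and~\ref{as:noise} and either participation rule,
\begin{align}
\mathrm{MSD}&=\frac1Kz^{\circ\top}\bvec(I)+\frac{\mu}{2K^2}\sum_k\Var(\tau_k)\,b_k^\top H^{-1}b_k+O(\mu^{1+\alpha_0}),\label{eq:fed}\\
\frac1Kz^{\circ\top}\bvec(I)&=\frac{\mu T}{2K^2}\Tr\Big(H^{-1}\sum_kq_kR_k\Big)+O(\mu^2),\label{eq:fed2}
\end{align}
where $H=\frac TK\sum_kq_kH_k$. Replacing $z^\circ$ with $z^{\rm pr}$ multiplies the leading term of \eqref{eq:fed2} by $1+1/T$.
\end{corollary}

\begin{proof}
Here $A_{iT}p=p$, so $\zeta_i=-\frac1K\sum_{k,n}\theta_{k,n}(b_k+s^o_{k,n})$. By \eqref{eq:cov}, for large $i$ its covariance is $S+O(\mu^{\alpha_0})$, where
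\[
S=\frac1{K^2}\sum_k\big(Tq_kR_k+\Var(\tau_k)\,b_kb_k^\top\big).
\]
For a unit eigenvector $a$ of $H$ with eigenvalue $\gamma$, \eqref{eq:ref} gives
\[
\E(a^\top y_i)^2=(1-\mu\gamma)^2\,\E(a^\top y_{i-1})^2+\mu^2\,\E(a^\top\zeta_i)^2 .
\]
Solving these scalar recursions, summing over an eigenbasis and using Theorem~\ref{th:track}, we obtain $\mathrm{MSD}=\frac\mu2\Tr(H^{-1}S)+O(\mu^{1+\alpha_0})$. So \eqref{eq:fed} follows from \eqref{eq:fed2}.

Let $U=(K^{-1/2}\one\otimes I_M)^{\otimes2}$ and $\Lambda=H\otimes I+I\otimes H$. The matrix $\A_T^{\otimes2}$ is an orthogonal projection that fixes the range of $U$, and it equals $UU^\top$ with positive probability. Thus $I-\E\A_T^{\otimes2}$ vanishes on that range and is positive definite on its orthogonal complement. Also $F=\E\A_T^{\otimes2}+O(\mu)$, and $U^\top\A_T^{\otimes2}=U^\top$ gives $U^\top(I-F)U=\mu\Lambda+O(\mu^2)$. Block inversion with respect to these two subspaces yields
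\begin{equation}\label{eq:lowrank}
(I-F^\top)^{-1}=\mu^{-1}U\Lambda^{-1}U^\top+O(1).
\end{equation}
Each of the $T+1$ summands $X$ in the large parentheses of \eqref{eq:printed} is $O(\mu^2)$ and satisfies
\[
U^\top X\bvec(\Rc)=\frac{\mu^2}K\vect\Big(\sum_kq_kR_k\Big)+O(\mu^3).
\]
Since $\Lambda^{-1}U^\top\bvec(I)=\frac12\vect(H^{-1})$, each contributes $\frac\mu{2K^2}\Tr(H^{-1}\sum_kq_kR_k)+O(\mu^2)$. The vector $z^\circ$ retains $T$ of them.
\end{proof}

\section{Illustrative Examples}

Both examples are federated, have $M=1$, and satisfy the assumptions of \cite{rizk}. In each, the printed formula is wrong at order $\mu$.

\medskip\noindent{\bf The extra summand}.
Take one agent that is always active, with loss $\frac12(w-x)^2$ and data $x=\pm1$ sampled uniformly. Then $w_n=(1-\mu)w_{n-1}+\mu x_n$, so $\mathrm{MSD}=\mu/(2-\mu)$ for every $T$. With $c=(1-\mu)^2$, we have
\[
z=z^\circ=\mu^2\,\frac{1+c+\dots+c^{T-1}}{1-c^T}=\frac\mu{2-\mu},\qquad
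z^{\rm pr}-z^\circ=\frac{\mu^2c^T}{1-c^T}=\frac\mu{2T}+O(\mu^2).
\]
To leading order, the printed value is twice the true one when $T=1$, and one percent too large when $T=100$.

\medskip\noindent{\bf The missing term}.
Take $K=2$, $T=1$ and $q_1=q_2=\frac12$, with one data point per agent: $J_1(w)=\frac12(w-1)^2$ and $J_2(w)=\frac12(w+1)^2$. There is no gradient noise, so $z^{\rm pr}=z^\circ=0$. However, $H=\frac12$, $b_k^2=1$ and $\Var\tau_k=\frac14$, so \eqref{eq:fed} gives $\mathrm{MSD}=\mu/8+O(\mu^{3/2})$. As a check, averaging over the four participation patterns gives exactly
\[
\E\bar w_n^2=\Big(1-\mu+\frac38\mu^2\Big)\E\bar w_{n-1}^2+\frac{\mu^2}8\,\E\Big(1-\frac{w_{1,n-1}-w_{2,n-1}}2\Big)^2 ,
\]
which leads to the same value because the two agents differ by $O(\mu)$ in $L^2$.

\section{Conclusion}

The agents of an asynchronous diffusion network follow one autoregression to within $O(\mu)$, and that autoregression is driven by the network with frozen gradients. This estimate yields mean-square stability and the steady-state MSD with remainder $O(\mu^{1+\alpha_0})$, which is $O(\mu^{3/2})$ for sampled loss gradients. In the federated setting, the formula of \cite{rizk} holds once one summand is deleted and the variance caused by random participation of heterogeneous agents is added.

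\begin{thebibliography}{99}
\small
\bibitem{sayed} A.~H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol.~7, 2014.
\bibitem{chen} J.~Chen and A.~H. Sayed, ``On the learning behavior of adaptive networks, Parts I and II,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{zhao} X.~Zhao and A.~H. Sayed, ``Asynchronous adaptation and learning over networks, Parts I and II,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{rizk} E.~Rizk, K.~Yuan, and A.~H. Sayed, ``Asynchronous diffusion learning with agent subsampling and local updates,'' in \emph{Proc. IEEE ICASSP}, 2024; arXiv:2402.05529.
\bibitem{rizk2} E.~Rizk, K.~Yuan, and A.~H. Sayed, ``Diffusion learning with partial agent participation and local updates,'' arXiv:2505.11307, 2025.
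\bibitem{dieuleveut} A.~Dieuleveut, A.~Durmus, and F.~Bach, ``Bridging the gap between constant step size stochastic gradient descent and Markov chains,'' \emph{Ann. Statist.}, vol.~48, 2020.
\bibitem{mangold} P.~Mangold, A.~Durmus, A.~Dieuleveut, S.~Samsonov, and E.~Moulines, ``Refined analysis of federated averaging and federated Richardson--Romberg,'' arXiv:2412.01389, 2024.
\bibitem{versini} L.~Versini, P.~Mangold, and A.~Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.
\bibitem{pflug} G.~Ch. Pflug, ``Stochastic minimization with constant step-size: Asymptotic laws,'' \emph{SIAM J. Control Optim.}, vol.~24, 1986.
\bibitem{li} X.~Li, Q.~Lei, and W.~B. Wu, ``Beyond Gaussian calibration: Local inference in decentralized SGD,'' arXiv:2611.28370, 2026.
\bibitem{seo} J.~Seo, ``Sharp stationary Gaussian approximation for constant-stepsize SGD,'' arXiv:2609.39144, 2026.
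\bibitem{hajnal} J.~Hajnal, ``Weak ergodicity in non-homogeneous Markov chains,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, 1958.
\bibitem{alghunaim} S.~A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.
\bibitem{pinelis} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, 1994.
\end{thebibliography}

\end{document}
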